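\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{Minimax-Optimal Guidance for Weighted Sampling\\ via Score-based Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

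\begin{document}
\maketitle

\begin{abstract}
Weighted sampling with a pretrained score-based generative model requires a guidance term, which has to be approximated. Kim, Lee, Kim and de Veciana bounded the error of a Hessian-free approximation, assuming compact support and three derivative bounds on the base distribution. Their bound need not tend to zero with the noise. We determine the optimal mean-square error when nothing is assumed about the base distribution. For an $L$-smooth log-weight on $\R^d$ and noise level $\sigma$, the minimax root-mean-square error is
\[
\Theta\big(\min\{L\sigma d^{5/4},\ \sqrt{L}\,d^{3/4},\ \sqrt d/\sigma\}\big)
\]
in variance-exploding coordinates, with absolute constants and no logarithmic factors. One score evaluation and one gradient of the weight suffice to attain it. The lower bound applies to estimators that know the base distribution exactly, and it tolerates a number of weight queries exponential in $\min\{L\sigma^2d,d\}$. At low noise we prove the same rate for the approximation of Kim et al.\ and for diffusion posterior sampling, keeping only the assumption that Kim et al.\ place on the weight. The upper bounds also adapt to the covering dimension of the data.
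\end{abstract}

\section{Introduction}

Score-based Generative Models (SGMs) \cite{ho,song} are trained once and then reused for many tasks. A task is often specified by a weight that says which samples are preferred, such as a reward, a likelihood or a classifier output.

In the weighted sampling problem we are given a base distribution $p$ on $\R^d$ and a weight $w>0$ with $\int w\,\mathrm dp<\infty$, and we want samples from $q\propto w\,p$. The score of the noised target is the score of the noised base plus a \emph{guidance term} $g$. Training-free methods such as diffusion posterior sampling (DPS) \cite{dps} and FreeDoM \cite{freedom} approximate $g$ by linearizing at a denoised point.

Kim, Lee, Kim and de Veciana \cite{kim} proposed a finite-difference version $\tilde g^{(1)}$ of this approximation. Their main theorem bounds $\|g-\tilde g^{(1)}\|$ in terms of the posterior variance. It assumes that $p$ has compact support, and it involves bounds on the posterior score, on the Hessian of $\log p_t$, and on the Lipschitz constant of that Hessian. The first of these bounds must grow like $\sigma^{-2}$ as the noise level $\sigma$ decreases, which can cancel the decay of the variance. For the uniform distribution on a cube, the resulting estimate stays above a constant multiple of $d^{3/2}$ (Remark~\ref{rem:compare}).

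This leaves two questions: (i) how large is the approximation gap for general data, and (ii) can any other training-free method make it smaller? We answer both in the mean-square sense, which is the sense in which \cite{kim} uses its theorem.

\paragraph{Algorithmic Design and Upper Bounds.}
We analyze a guidance rule that evaluates the base score once, at a shifted input. Theorem~\ref{thm:upper} bounds its error for every base distribution. At low noise the bound is $O(L\sigma d^{5/4})$. Theorem~\ref{thm:lags} proves the same low-noise rate for $\tilde g^{(1)}$ itself and for DPS, with all assumptions on $p$ removed. In both theorems an effective dimension can replace $d$ (Proposition~\ref{prop:cover}).

\paragraph{Optimality.}
Theorem~\ref{thm:lower} gives a matching lower bound at every noise level. It covers all adaptive, randomized estimators with a limited number of weight evaluations and unlimited access to $p$. In particular, the exponent $5/4$ cannot be lowered. To our knowledge, no matching bounds for this problem were known. Appendix~\ref{app:related} discusses the closest work.

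\section{Background on SGMs}

We use the variance-preserving diffusion $\mathrm dX_t=-\frac12\beta(t)X_t\,\mathrm dt+\sqrt{\beta(t)}\,\mathrm dW_t$. Its marginals are $p_t$ when $X_0\sim p$ and $q_t$ when $X_0\sim q$. The distribution $p$ is any Borel probability measure, and its scores $\nabla\log p_t$ are available exactly. Fix a time $t$ with $\ab=\exp(-\int_0^t\beta)\in(0,1)$, and put
\[
\sigma^2=\frac{1-\ab}{\ab},\qquad \epsilon_t=\frac{1-\ab}{\sqrt{\ab}}=\sqrt{\ab}\,\sigma^2,\qquad y=\frac{x}{\sqrt{\ab}},\qquad r=\log w .
\]
Then $q_t$ is the law of $\sqrt{\ab}\,Y$, where
\[
Y=X+\sigma Z,\qquad X\sim q,\quad Z\sim\mathcal N(0,I)\ \text{independent}.
\]
The base posterior and the target posterior are
\[
\pi_y(\mathrm dz)\propto e^{-\|z-y\|^2/(2\sigma^2)}p(\mathrm dz),\qquad \nu_y(\mathrm dz)\propto w(z)\,\pi_y(\mathrm dz).
\]
We denote their means by $D_\sigma(y)$ and $D^q_\sigma(y)$. Tweedie's formula \cite{efron} states that $\sqrt{\ab}\,D_\sigma(y)=x+(1-\ab)\nabla\log p_t(x)$, and differentiation gives $\nabla D_\sigma(y)=\Cov(\pi_y)/\sigma^2$. The same formulas hold for $q$. Hence the guidance term is
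\begin{equation}\label{eq:g}
g(x,t):=\nabla\log q_t(x)-\nabla\log p_t(x)=\frac{D^q_\sigma(y)-D_\sigma(y)}{\epsilon_t}.
\end{equation}
We measure an approximation $g'$ by its noise-prediction error
\begin{equation}\label{eq:risk}
\Risk(g')=(1-\ab)\,\E_{x\sim q_t}\|g(x,t)-g'(x,t)\|^2 ,
\end{equation}
where the expectation includes any randomness of $g'$. The root-mean-square error in the variance-exploding coordinate $y$ is $\sqrt{\Risk}/\sigma$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Matrix norms are operator norms.

\section{Optimal Guidance for Weighted Sampling via SGM}

\paragraph{Design Overview.}
The method has two ingredients. (i) \emph{A shifted score.} We replace $r$ by its tangent plane at one point and compute the guidance of that affine function exactly. (ii) \emph{An anchor.} We choose the point of tangency so that Gaussian integration by parts can be applied without bounding any derivative of the base score.

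\subsection{The Shifted-Score Approximation}

\paragraph{Finite Differences.}
In terms of the denoiser, the approximation of \cite{kim} with step $\epsilon>0$ is
\begin{equation}\label{eq:lags}
\tilde g^{(1)}(x,t)=\frac{D_\sigma(y+\epsilon\tilde v/\sqrt{\ab})-D_\sigma(y)}{\epsilon},\qquad \tilde v=\nabla r(D_\sigma(y)).
\end{equation}
For $\epsilon=0$ we define it by its limit $\nabla_x\, r(D_\sigma(y))$, which is the DPS guidance.

\paragraph{Exact Linear Tilts.}
Completing the square shows that $e^{\langle v,z\rangle}\pi_y(\mathrm dz)\propto\pi_{y+\sigma^2v}(\mathrm dz)$. Thus the step $\epsilon=\epsilon_t$ makes \eqref{eq:lags} exact when $r$ is affine. This is the linear-tilt identity of Moitra, Risteski and Rohatgi \cite{mrr}. We apply it to the tangent plane of $r$ at a point $A$:
\begin{equation}\label{eq:ours}
\hat g(x,t)=\frac{D_\sigma(y+\sigma^2v)-D_\sigma(y)}{\epsilon_t},\qquad v=\nabla r(A).
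\end{equation}
The unshifted score cancels from the guided score, which becomes
\[
\boxed{\ \nabla\log p_t(x)+\hat g(x,t)=\frac{v}{\sqrt{\ab}}+\nabla\log p_t(x+\epsilon_tv).\ }
\]

\begin{definition}[Anchor]\label{def:anchor}
Let $\theta=10^{-3}$, and let $Z'\sim\mathcal N(0,I)$ be independent of $(X,Z)$. An \emph{anchor of dimension $k$} is one of the following.
\begin{enumerate}
\item[(a)] The \emph{direct anchor} $A=Y$, with $k=d$.
\item[(b)] A \emph{re-noised anchor} $A=b(Y+\sigma Z')$, where $b$ is measurable and $k\ge1$ satisfies
\begin{equation}\label{eq:anchor}
\E\exp\big(\theta\|X-A\|^2/\sigma^2\big)\le e^k .
\end{equation}
\end{enumerate}
\end{definition}

The direct anchor also satisfies \eqref{eq:anchor}, because $(1-2\theta)^{-d/2}\le e^d$. It is available for every $p$, it is deterministic, and it costs one gradient of $r$ and one score evaluation in total.

\subsection{Approximation Accuracy}

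Both of our assumptions concern only the weight.

\begin{assumption}[Smooth log-weight]\label{as:smooth}
The function $r=\log w$ is twice differentiable, and $\|\nabla^2r\|\le L$ on $\R^d$.
\end{assumption}

This allows unbounded gradients, so it includes Gaussian likelihoods of linear measurements.

\begin{assumption}[Bounded slope]\label{as:slope}
$\|\nabla r\|^2\le L$ on $\R^d$.
\end{assumption}

The weight assumption of \cite{kim} is that $w\ge w_{\min}>0$, $\|\nabla\log w\|\le\eta$ and $\|\nabla^2w\|\le\eta_2$. Since $\nabla^2r=\nabla^2w/w-\nabla r\nabla r^\top$, it implies both of ours with $L=\eta^2+\eta_2/w_{\min}$.

Our bounds are expressed through the function
\[
\Phi_k(K)=\min\{K^2\sqrt k,\ K\sqrt k,\ k\}.
\]
The next theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Approximation gap for arbitrary data]\label{thm:upper}
Let $p$ be any probability measure on $\R^d$, let Assumption~\ref{as:smooth} hold, and let $\hat g$ use an anchor of dimension $k$. Put $K=L\sigma^2k$ and $c_0=\theta/1024$. If $L\sigma^2\le c_0$, then
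\begin{equation}\label{eq:upper}
\Risk(\hat g)\le C\,\Phi_k(K).
\end{equation}
In particular,
\begin{equation}\label{eq:rate}
\big(\E_{q_t}\|g-\hat g\|^2\big)^{1/2}\le \frac{C\,L\,\sigma\,k^{5/4}}{\sqrt{\ab}} .
\end{equation}
If Assumption~\ref{as:slope} also holds, then \eqref{eq:rate} is valid at every noise level.
\end{theorem}

\begin{remark}[Three regimes]
The root-mean-square bound given by \eqref{eq:upper} is a constant times
\[
\frac{\sqrt{\Phi_k(K)}}{\sigma}=
\begin{cases}
L\sigma k^{5/4}, & L\sigma^2\le 1/k,\\
\sqrt L\,k^{3/4}, & 1/k\le L\sigma^2\le 1/\sqrt k,\\
\sqrt k/\sigma, & L\sigma^2\ge1/\sqrt k .
\end{cases}
\]
The quantity $K$ is the size of the Taylor remainder of $r$ across the posterior. A direct Taylor estimate would give $\Risk\le CK^2k$. The improvement from $k$ to $\sqrt k$ comes from the exact identity \eqref{eq:identity}.
\end{remark}

At low noise, the estimator of \cite{kim} achieves the same rate without any modification. The proof is in Appendix~\ref{app:lags}.

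\begin{theorem}[Gap of the finite-difference and DPS guidance]\label{thm:lags}
Let $p$ be any probability measure on $\R^d$, and let Assumptions~\ref{as:smooth} and~\ref{as:slope} hold. Suppose that an anchor of dimension $k$ exists, as is always the case for $k=d$. If $L\sigma^2k\le c_0$, then for every $0\le\epsilon\le\epsilon_t$,
\[
\big(\E_{q_t}\|g-\tilde g^{(1)}\|^2\big)^{1/2}\le \frac{C\,L\,\sigma\,k^{5/4}}{\sqrt{\ab}} .
\]
\end{theorem}

Here the anchor is used only in the analysis, so it need not be computable.

\begin{remark}[Comparison with the earlier bound]\label{rem:compare}
Theorem~1 of \cite{kim} states that
\[
\|g-\tilde g^{(1)}\|\le\frac{(1-\ab)L_t\eta^2\epsilon}{2\sqrt{\ab}}
+\frac{\eta_2}{2w_{\min}}\Big(\gamma_t+\frac{(1+(1-\ab)\zeta_t)\eta}{\sqrt{\ab}}\Big)\tr\Cov(\pi_y).
\]
The constants $\zeta_t$ and $L_t$ bound $\nabla^2\log p_t$ and its Lipschitz constant. The constant $\gamma_t$ bounds the posterior score $\nabla_x\log\pi_y(z)=(z-D_\sigma(y))/\epsilon_t$ over all $z\in\operatorname{supp}p$. Necessarily $\gamma_t\ge\operatorname{diam}(\operatorname{supp}p)/(2\epsilon_t)$.

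For $p$ uniform on $[0,1]^d$ we have $\tr\Cov(\pi_y)/\sigma^2\to d$ at interior points as $\sigma\to0$. The displayed bound therefore has lower limit at least $\eta_2d^{3/2}/(4w_{\min})$. Theorem~\ref{thm:lags} gives $O(L\sigma d^{5/4})$ for this distribution and for every other.

The bound of \cite{kim} is pointwise, while ours is an average over $q_t$. Some averaging is necessary for a vanishing bound. Let $p$ be uniform on $\{-1,1\}$, with $w'(0)=0$ and $w(1)\ne w(-1)$. Then $\tilde g^{(1)}(0,t)=0$, whereas $g(0,t)=\epsilon_t^{-1}\frac{w(1)-w(-1)}{w(1)+w(-1)}$ diverges as $\sigma\to0$.
\end{remark}

\subsection{Dimension-Adaptive Anchors}

For data with small covering numbers, a re-noised anchor removes the ambient dimension from both theorems. The proof is in Appendix~\ref{app:cover}.

\begin{proposition}[Effective dimension]\label{prop:cover}
Let $H\ge1$, and suppose that $\operatorname{supp}p$ is covered by at most $e^H$ balls of radius $\sigma\sqrt H$. Then the center nearest to $Y+\sigma Z'$ is an anchor of dimension $2H$. If moreover $\|\nabla r\|\le\eta$, then
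\[
A=D_{\sqrt2\sigma}(Y+\sigma Z')
\]
is an anchor of dimension $2H+17\eta^2\sigma^2$.
\end{proposition}

The second anchor requires no knowledge of the cover. With it, $\hat g$ costs two score evaluations and one gradient, the same as $\tilde g^{(1)}$. For data on a compact $j$-dimensional manifold one may take $H=O(j\log(1/\sigma))$ as $\sigma\to0$.

\subsection{Minimax Optimality}

An \emph{$M$-query estimator} is given $p$, $t$, $L$ and the input $x$. It chooses at most $M$ points, adaptively and possibly at random. At each point it learns $w$ and all derivatives of $w$ that exist there. It then outputs an estimate of $g(x,t)$. Its computation is unrestricted, so it can evaluate any score or Hessian and can draw exact samples from $\pi_y$. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound for all estimators]\label{thm:lower}
There are absolute constants $c,c_1,k_0>0$ with the following property. Let $k$ and $M$ be integers with $k_0\le k\le d$ and $1\le M\le e^{c_1k}$. Let $L,\sigma>0$ and $K=L\sigma^2k$. Then there is a distribution $p$ on $\R^d$ with at most $e^{k/2}$ atoms such that every $M$-query estimator $g'$ satisfies
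\[
\Risk(g')\ge
\begin{cases}
c\,\Phi_k(K), & \text{if } M\le e^{c_1K},\\
c\,\Phi_k(K)/M^2, & \text{otherwise},
\end{cases}
\]
for some $C^\infty$ weight obeying Assumption~\ref{as:smooth}. If $K\le1$, this weight also obeys the weight assumption of \cite{kim}, with $w_{\min}=1$ and $\eta^2+\eta_2\le L$.
\end{theorem}

By Proposition~\ref{prop:cover}, this $p$ has an anchor of dimension $k$. So Theorems~\ref{thm:upper} and~\ref{thm:lags} are both sharp in $L$, $\sigma$ and $k$.

\begin{corollary}[Minimax gap]\label{cor:minimax}
Let $d\ge k_0$, $L,\sigma>0$, $K=L\sigma^2d$ and $1\le M\le e^{c_1\min\{K,d\}}$. Then
\[
c\,\Phi_d(K)\le\inf_{g'}\ \sup_{p,w}\ \Risk(g')\le C\,\Phi_d(K),
\]
where $g'$ ranges over $M$-query estimators, $p$ is arbitrary, and $w$ obeys Assumption~\ref{as:smooth}.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $k=d$. If $L\sigma^2\le c_0$, the upper bound is Theorem~\ref{thm:upper} with the direct anchor. Otherwise $\Phi_d(K)\ge c_0^2d$, and the estimator $g'=-\nabla\log p_t$ has risk $\E\|\E[Z\mid Y]\|^2\le d$.
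\end{proof}

\paragraph{Relation to Existing Methods.}
The query model contains DPS, the estimator \eqref{eq:lags}, corrections based on posterior covariances \cite{boys}, and Monte Carlo estimates of the guidance \cite{lgd,doit}, provided that all evaluations of $w$ are counted. With a bounded number of evaluations, none of them improves on the rate in Corollary~\ref{cor:minimax}. When $K$ is large, an improvement requires exponentially many evaluations.

\begin{remark}[Sampling error]\label{rem:kl}
Theorem~\ref{thm:lower} concerns the guidance at one noise level, and its $p$ depends on that level. It is not a lower bound on the error of the final sample. For that error, the proof of Theorem~\ref{thm:upper} gives the following. Let $L\sigma^2\le c_0$, start from $q_t$, compute $v$ once, and run the backward SDE to time $0$ with the boxed score and this fixed $v$. The output law $\hat q$ satisfies $\KL(q\|\hat q)\le C\min\{K^2,K\}$. We prove this at the end of Appendix~\ref{app:upper}.
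\end{remark}

\section{Conclusion}

For smooth log-weights and arbitrary data, one shifted score evaluation gives the optimal mean-square guidance error. At low noise this error has order $L\sigma k^{5/4}$, and the finite-difference and DPS rules attain it as well. Our analysis assumes exact base scores, and we have not optimized the constants or run experiments. Two questions remain open: the sharp error of $\tilde g^{(1)}$ when $L\sigma^2k$ is large, and the exact dependence on $M$ beyond the range of Corollary~\ref{cor:minimax}.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Error of training-free guidance.}
Chung et al.\ \cite{dps} bound the Jensen gap of the plug-in likelihood, and \cite{kim} bounds the gap in its logarithmic gradient. Williams et al.\ \cite{williams} prove an $O(\sigma)$ bound for a consistency proxy of the DPS error. They also bound the guidance error along their annealing path, with a constant that measures prior--likelihood overlap. The bias of the resulting samplers is studied in \cite{fk,db}. Error bounds for Monte Carlo guidance appear in \cite{doit}, and bounds for trained classifiers in \cite{sahu}.

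\paragraph{Shifted denoisers.}
The formula for linear tilts is from \cite{mrr}; see also \cite{mcdonald}. With the direct anchor, our rule is a gradient step followed by a denoiser, as in plug-and-play proximal gradient methods \cite{pnp}. Re-noising is a common device in guided samplers \cite{freedom}. Our contribution is the error analysis and its optimality.

\paragraph{Posterior covariance and intrinsic dimension.}
Dytso et al.\ \cite{dytso} bound the expected squared Frobenius norm of the posterior covariance at a fixed noise level by $O(d^2\sigma^4)$. Sampling analyses such as \cite{settling} use its average over time. We need a fixed-time bound of order $k^{3/2}\sigma^4$, which we prove in \eqref{eq:cov}. The covering condition in Proposition~\ref{prop:cover} corresponds to the intrinsic dimension of \cite{ccdr}.

\paragraph{Lower bounds.}
Xun and Price \cite{xp} use random codes, and their decoding window of relative width about $d^{-1/2}$, to bound the number of \emph{score} queries needed for sampling; see also \cite{settling}. Weight queries for exact sampling from a tilted Gaussian are studied in \cite{tilting}, where the difficulty also lies in finding a small set of large weight. Our construction uses two codes. The first amplifies the guidance, and the second hides the weight. Its ingredients are classical: random coding and its converses \cite{shannon,vh,arimoto}, wiretap binning \cite{wyner}, and the I-MMSE identity \cite{gsv}.

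\section{Technical Results}

Replacing $X$ by $X/\sigma$ and $r$ by $r(\sigma\,\cdot)$ changes $(\sigma,L,\eta)$ into $(1,L\sigma^2,\eta\sigma)$. It preserves $k$, $K$ and $\Risk$, if the ratio $\epsilon/\epsilon_t$ in \eqref{eq:lags} is kept fixed. \textbf{We therefore take $\sigma=1$ in all proofs}, and write $D=D_1$ and $D^q=D^q_1$. By \eqref{eq:g} and \eqref{eq:risk},
\begin{equation}\label{eq:riskD}
\Risk(g')=\E\|D^q(Y)-D(Y)-\epsilon_tg'\|^2 .
\end{equation}
Appendices~\ref{app:upper} and~\ref{app:lags} use the following notation.

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$Y'=Y+Z'$ & re-noised observation\\
$\cF$ & $\sigma$-field generated by $(Y,Y')$; the anchor $A$ is $\cF$-measurable\\
$\nu=\nu_Y$ & conditional law of $X$ given $\cF$\\
$\rho=\pi_{Y+v}$ & approximate posterior, where $v=\nabla r(A)$\\
$U(z)=\|z-A\|$ & distance to the anchor, evaluated at $z=X$ under $\E$\\
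$\Lambda=\log\E_\nu e^{\theta U^2}$ & local uncertainty, nonnegative and $\cF$-measurable\\
$V=\theta U^2+\Lambda$ & common envelope for the error terms\\
\bottomrule
\end{tabular}
\end{center}

By \eqref{eq:anchor} we have $\E e^\Lambda\le e^k$, and Cauchy--Schwarz gives $\E e^{V/2}\le e^k$. Jensen's inequality and the tail bound $\Prob(V>2k+u)\le e^{-u/2}$ then give
\begin{equation}\label{eq:moments}
\E\Lambda\le k,\qquad \E e^{sV}\le e^{2sk}\quad(0\le s\le\tfrac12),\qquad \|V\|_{L^8}\le Ck .
\end{equation}
We also use the entropy inequality $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The first lemma shows that a moderate tilt keeps a measure near the anchor.

\begin{lemma}\label{lem:tilt}
Let $\nu$ be any probability measure, $U\ge0$ a function and $\vartheta>0$, with $\Lambda=\log\E_\nu e^{\vartheta U^2}<\infty$. Let $\rho\propto e^{-R}\nu$, where $|R|\le\frac\vartheta2U^2+b_0$. Then
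\[
\vartheta\,\E_\nu U^2\le\Lambda,\qquad \vartheta\,\E_\rho U^2\le3\Lambda+4b_0,\qquad \KL(\rho\|\nu)+\KL(\nu\|\rho)=\E_\nu R-\E_\rho R .
\]
\end{lemma}

\begin{proof}
All the expectations are finite because $\Lambda<\infty$. The first claim is Jensen's inequality. The third follows by adding the two divergences, since the normalizing constant cancels. By the entropy inequality and these two claims,
\[
\vartheta\E_\rho U^2\le\Lambda+\KL(\rho\|\nu)\le\Lambda+\tfrac12\Lambda+\tfrac\vartheta2\E_\rho U^2+2b_0 .
\]
Rearranging gives the second claim.
\end{proof}

The second lemma is Gaussian integration by parts in the direction $A-X$. Define
\[
S=\|Z\|^2-d\quad\text{(direct anchor)},\qquad S=\langle A-X,\,Z-Z'\rangle\quad\text{(re-noised anchor)}.
\]

\begin{lemma}\label{lem:stein}
We have $\E S=0$, $\E S^2\le Ck$, and $\log\E e^{sS}\le s^2k/\theta$ for $0\le s\le\sqrt\theta$. Let $\Psi=\Psi(X,Y,Y')$ be locally Lipschitz in its second argument $y$, with $\Psi$ and $\nabla_y\Psi$ square integrable. For the direct anchor, suppose that $\Psi$ does not depend on $Y'$. Then
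\begin{equation}\label{eq:stein}
\E\langle A-X,\nabla_y\Psi\rangle=\E[\Psi S].
\end{equation}
\end{lemma}

\begin{proof}
For the direct anchor, $A-X=Z$. Condition on $X$ and sum the identities $\E[Z_i\,\partial_i\Psi]=\E[(Z_i^2-1)\Psi]$ to obtain \eqref{eq:stein}. The chi-square distribution satisfies $\E S^2=2d$ and $\log\E e^{sS}\le2ds^2$ for $0\le s\le\frac14$.

For a re-noised anchor, $W=Z-Z'\sim\mathcal N(0,2I)$ is independent of $(X,Y')$, and $Y=(X+Y'+W)/2$. Conditioning on $(X,Y')$ fixes $A-X$, and integration by parts in $W$ gives $\E[W\Psi\mid X,Y']=\E[\nabla_y\Psi\mid X,Y']$. This proves \eqref{eq:stein}. Under the same conditioning $S\sim\mathcal N(0,2U^2)$. Hence $\E S^2=2\E U^2\le2k/\theta$ and $\E e^{sS}=\E e^{s^2U^2}\le e^{s^2k/\theta}$, by Jensen's inequality and \eqref{eq:anchor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $R(z)=r(z)-r(A)-\langle v,z-A\rangle$ be the Taylor remainder. Then $|R|\le\frac L2U^2$ and $\rho\propto e^{-R}\nu$. Write $m_\nu$ and $m_\rho$ for the means of the two measures, and set $\delta=m_\nu-m_\rho$. By \eqref{eq:ours} and \eqref{eq:riskD}, $\Risk(\hat g)=\E\|\delta\|^2$. Until the last paragraph we assume $L\le c_0$.

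\paragraph{Preliminary bounds.}
Lemma~\ref{lem:tilt} with $\vartheta=\theta$ and $b_0=0$ gives
\begin{equation}\label{eq:prelim}
\theta\,\E_\rho U^2\le3\Lambda,\qquad \|\delta\|^2\le2\E_\nu U^2+2\E_\rho U^2\le\frac{8\Lambda}\theta,\qquad \E\big[\KL(\rho\|\nu)+\KL(\nu\|\rho)\big]\le\frac{2K}\theta .
\end{equation}
In particular $\E\|\delta\|^2\le Ck$, which is the third term of $\Phi_k$.

Let $\ell=\log\frac{\mathrm d\rho}{\mathrm d\nu}(X)=-R(X)-\log\E_\nu e^{-R}$, and put $\lambda=L/(2\theta)\le1/2048$. Since $|R|\le\lambda\theta U^2$, Jensen's inequality gives
\[
-\lambda\Lambda\le-\E_\nu R\le\log\E_\nu e^{-R}\le\log\E_\nu e^{\lambda\theta U^2}\le\lambda\Lambda .
\]
Therefore
\begin{equation}\label{eq:ell}
|\ell|\le\lambda V .
\end{equation}

\paragraph{An identity for the error.}
As a function of the observation $y$,
\[
\ell=-r(X)+\langle v,X\rangle-\log\!\int e^{\langle y+v,z\rangle-\|z\|^2/2}p(\mathrm dz)+\log\!\int e^{\langle y,z\rangle-\|z\|^2/2+r(z)}p(\mathrm dz).
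\]
The Gaussian factor justifies differentiation under both integrals. For a re-noised anchor, $v$ depends only on $Y'$. For the direct anchor, $v=\nabla r(y)$. Hence
\[
\nabla_y\ell=\delta+\xi,\qquad
\xi=\begin{cases}0&\text{(re-noised anchor)},\\ \nabla^2r(Y)\,(X-m_\rho)&\text{(direct anchor)}.\end{cases}
\]
By \eqref{eq:prelim}, $\|\delta\|\le C\sqrt V$ and $\|\xi\|\le L(U+\E_\rho U)\le CL\sqrt V$. In particular $|\langle A-X,\xi\rangle|\le CLV$.

Apply Lemma~\ref{lem:stein} to $\Psi=e^\ell-1-\ell$, whose gradient is $(e^\ell-1)(\delta+\xi)$. Both are square integrable by \eqref{eq:moments} and \eqref{eq:ell}. The vector $\delta$ is $\cF$-measurable, and
\[
\E[(e^\ell-1)(A-X)\mid\cF]=(A-m_\rho)-(A-m_\nu)=\delta .
\]
We obtain
\begin{equation}\label{eq:identity}
\E\|\delta\|^2=\underbrace{\E\big[(e^\ell-1-\ell)\,S\big]}_{T_1}-\underbrace{\E\big[(e^\ell-1)\langle A-X,\xi\rangle\big]}_{T_2}.
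\end{equation}

\paragraph{Bounding $T_1$ and $T_2$ when $K\le2\theta$.}
Here $\lambda k\le1$, so $\|e^{\lambda V}\|_{L^4}\le e^2$ by \eqref{eq:moments}. From \eqref{eq:ell} we get $0\le\Psi\le\frac12\lambda^2V^2e^{\lambda V}$ and $|e^\ell-1|\le\lambda Ve^{\lambda V}$. H\"older's inequality gives
\begin{equation}\label{eq:psi}
\|\Psi\|_{L^2}\le\tfrac12\lambda^2\|V\|_{L^8}^2\|e^{\lambda V}\|_{L^4}\le CK^2 .
\end{equation}
Thus $|T_1|\le\|\Psi\|_{L^2}\|S\|_{L^2}\le CK^2\sqrt k$ and $|T_2|\le CL\lambda\,\E[V^2e^{\lambda V}]\le CK^2$.

\paragraph{Bounding $T_1$ and $T_2$ when $K>2\theta$.}
Since $\E S=0$, we have $T_1=\E[e^\ell S]-\E[\ell S]$. The second term satisfies $|\E[\ell S]|\le\lambda\|V\|_{L^2}\|S\|_{L^2}\le CK\sqrt k$. For the first, note that $\E e^\ell=1$ and $\E[e^\ell\ell]=\E\,\KL(\rho\|\nu)\le2K/\theta$. The entropy inequality and Lemma~\ref{lem:stein} with $s=\sqrt L$ give
\[
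\sqrt L\;\E[e^\ell S]\le\E[e^\ell\ell]+\log\E e^{\sqrt LS}\le3K/\theta .
\]
So $\E[e^\ell S]\le C\sqrt{Kk}$. Finally, $\E[e^\ell V]=\E[\theta\E_\rho U^2+\Lambda]\le4k$ by \eqref{eq:prelim}, and hence $|T_2|\le CL\,\E[(e^\ell+1)V]\le CK$. Because $K>2\theta$, these estimates add up to
\[
\E\|\delta\|^2\le C\sqrt k\,(\sqrt K+K)\le C\sqrt k\,\min\{K^2,K\}.
\]

\paragraph{Conclusion.}
The two cases and the bound $\E\|\delta\|^2\le Ck$ prove \eqref{eq:upper}. In the present normalization, \eqref{eq:rate} says that $\Risk(\hat g)\le CL^2k^{5/2}=CK^2\sqrt k$, so it follows as well. Now let $L>c_0$, and let Assumption~\ref{as:slope} hold. Then $|R|\le2\sqrt L\,U\le\frac\theta2U^2+2L/\theta$. Lemma~\ref{lem:tilt} gives $\E\|\delta\|^2\le C(k+L)\le CL^2k^{5/2}$, which is \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of the bound in Remark~\ref{rem:kl}]
Index time by the noise variance $s$, which decreases from $1$ to $0$. The guided backward SDE is
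\[
\mathrm dY_s=-s^{-1}\big(D_{\sqrt s}(Y_s+sv)-Y_s\big)\,\mathrm ds+\mathrm d\bar W_s .
\]
The process $Y_s+sv$ solves the same equation with $v=0$, which is the backward SDE of $p$. Given $\cF$, the output therefore has law $\pi_{Y+v}=\rho$. Since $q=\E\nu$ and $\hat q=\E\rho$, convexity gives $\KL(q\|\hat q)\le\E\,\KL(\nu\|\rho)=\E\Psi$. Now use \eqref{eq:psi} if $K\le2\theta$, and \eqref{eq:prelim} otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lags}}\label{app:lags}

\begin{proof}
Let $h=\epsilon/\epsilon_t\in[0,1]$ and $\Sigma=\Cov(\nu)$. Since $\nabla D(y)=\Cov(\pi_y)$,
\begin{equation}\label{eq:paths}
\epsilon_t\tilde g^{(1)}=\int_0^1\Cov(\pi_{Y+sh\tilde v})\,\tilde v\,\mathrm ds,\qquad
\epsilon_t\hat g=\int_0^1\Cov(\pi_{Y+sv})\,v\,\mathrm ds ,
\end{equation}
where $\|v\|,\|\tilde v\|\le\sqrt L$. By Theorem~\ref{thm:upper} and \eqref{eq:riskD}, it suffices to show that these two vectors differ by at most $CLk^{5/4}$ in $L^2$.

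\paragraph{Bounding $\Sigma$.}
Apply Lemma~\ref{lem:stein} to $\Psi=\frac12\|X-D^q(Y)\|^2$. We have $\Psi\le CV$, and $\nabla_y\Psi=\Sigma\,(D^q(Y)-X)$ has norm at most $CV^{3/2}$. Also $\E[\langle A-X,\nabla_y\Psi\rangle\mid\cF]=\tr\Sigma^2$. Therefore
\begin{equation}\label{eq:cov}
\E\|\Sigma\|^2\le\E\tr\Sigma^2=\E[\Psi S]\le\|\Psi\|_{L^2}\|S\|_{L^2}\le Ck^{3/2}.
\end{equation}

\paragraph{Comparing the covariances in \eqref{eq:paths} with $\Sigma$.}
Put $\mu=\sqrt{L/(\theta k)}$. The hypothesis $Lk\le c_0$ gives $\mu\le\mu k\le1/32$. For any $u$ with $\|u\|\le\sqrt L$ we have $\pi_{Y+u}\propto e^F\nu$, where $F(z)=\langle u,z-A\rangle-r(z)+r(A)$ satisfies
\[
|F|\le2\sqrt L\,U\le\mu(\theta U^2+k).
\]
As in the derivation of \eqref{eq:ell}, the density $n_u=\mathrm d\pi_{Y+u}/\mathrm d\nu$ obeys $|\log n_u(X)|\le\mu(V+2k)$.

Let $X^*$ be a conditionally independent copy of $X$ given $\cF$. Let $V^*$ be the corresponding copy of $V$, and set $T=V+V^*+4k$. Then $|n_u(X)n_u(X^*)-1|\le\mu Te^{\mu T}$, and
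\[
\Cov(\pi_{Y+u})-\Sigma=\tfrac12\E\big[(n_u(X)n_u(X^*)-1)(X-X^*)(X-X^*)^\top\mid\cF\big].
\]
Testing against unit vectors shows that, simultaneously for all such $u$,
\begin{equation}\label{eq:B}
\|\Cov(\pi_{Y+u})-\Sigma\|\le\mu\|B\|,\qquad B=\tfrac12\E\big[Te^{\mu T}(X-X^*)(X-X^*)^\top\mid\cF\big].
\end{equation}
On the event $T\le12k$ we have $Te^{\mu T}\le18k$. On its complement we use $\|X-X^*\|^2\le2T/\theta$. This gives
\[
\|B\|\le18k\|\Sigma\|+\theta^{-1}\E\big[T^2e^{T/32}\mathbf 1\{T>12k\}\mid\cF\big].
\]
By Cauchy--Schwarz, $\E e^{T/4}\le e^{2k}$, so $\Prob(T>s)\le e^{-s/12}$ for $s\ge12k$. Consequently $\E[T^4e^{T/16}\mathbf 1\{T>12k\}]\le C$. Together with \eqref{eq:cov}, this gives $\E\|B\|^2\le Ck^{7/2}$.

\paragraph{Comparing $\tilde v$ with $v$.}
Apply Lemma~\ref{lem:tilt} with $R=r-r(A)$, for which $|R|\le\sqrt L\,U\le\frac\theta2U^2+1$. It gives $\|D(Y)-A\|^2\le\E_{\pi_Y}U^2\le C(\Lambda+1)$. Hence $\|\tilde v-v\|^2\le CL^2(\Lambda+1)$. We also have $\|\Sigma\|\le\Lambda/\theta$, and $\Prob(\Lambda>s)\le e^{-s/2}$ for $s\ge2k$. Therefore
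\[
\E\|\Sigma(\tilde v-v)\|^2\le CL^2\Big((2k+1)\,\E\|\Sigma\|^2+\E\big[(\Lambda+1)^3\mathbf 1\{\Lambda>2k\}\big]\Big)\le CL^2k^{5/2}.
\]

\paragraph{Conclusion.}
By \eqref{eq:paths} and \eqref{eq:B},
\[
\|\epsilon_t\tilde g^{(1)}-\epsilon_t\hat g\|\le\|\Sigma(\tilde v-v)\|+2\mu\sqrt L\,\|B\|.
\]
Since $\mu\sqrt L=L/\sqrt{\theta k}$, each term has $L^2$ norm at most $CLk^{5/4}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

\begin{proof}
Write $Y'=X+\sqrt2\,Z''$, where $Z''\sim\mathcal N(0,I)$ is independent of $X$. Let $z_X$ be the center nearest to $X$, and let $A_0$ be the center nearest to $Y'$, with ties broken in a fixed order. The inequality $\|Y'-A_0\|\le\|Y'-z_X\|$ gives $\|A_0-z_X\|^2\le2\langle Y'-z_X,A_0-z_X\rangle$. Since $\|X-z_X\|\le\sqrt H$, it follows that
\[
\|X-A_0\|\le3\sqrt H+2\sqrt2\,\Gamma,\qquad \Gamma=\max_{z\ne z_X}\frac{|\langle Z'',z-z_X\rangle|}{\|z-z_X\|}.
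\]
The maximum is over the centers, and it is $0$ if there is only one. Given $X$, each term is the absolute value of a standard Gaussian, so $\E e^{\Gamma^2/4}\le\sqrt2\,e^H$. Thus $U_0=\|X-A_0\|$ satisfies $U_0^2\le18H+16\Gamma^2$ and
\[
\E e^{U_0^2/64}\le\sqrt2\,e^{(1+18/64)H}\le e^{2H}.
\]
As $\theta<1/64$, this proves the first claim.

For the second claim, let $\nu'$ be the law of $X$ given $Y'$, and let $\Lambda_0=\log\E_{\nu'}e^{U_0^2/64}$, so that $\E e^{\Lambda_0}\le e^{2H}$. The point $A=D_{\sqrt2}(Y')$ is the mean of the measure proportional to $e^{-(r-r(A_0))}\nu'$. Moreover $|r-r(A_0)|\le\eta U_0\le U_0^2/128+32\eta^2$. Lemma~\ref{lem:tilt} with $\vartheta=1/64$ gives $\|A-A_0\|^2\le192\Lambda_0+8192\eta^2$. Hence
\[
\theta\|X-A\|^2\le2\theta U_0^2+2\theta\|A-A_0\|^2\le\tfrac12\big(U_0^2/64+\Lambda_0\big)+17\eta^2 .
\]
Cauchy--Schwarz now gives \eqref{eq:anchor} with $k=2H+17\eta^2$.
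\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Symbols introduced in this subsection are local to it. We first construct a code on which favoring one class of codewords moves the posterior mean far. We then use a second code to conceal which class is favored.

Let $X_1$ be uniform on a finite set $\cC_1\subset\R^n$ that is divided into $G$ classes of equal size. Let $Y_1=X_1+Z_1$, with $Z_1$ standard Gaussian. Given $Y_1=y$, write $\varpi_j$ for the posterior probability of class $j$, $m_j$ for the posterior mean within that class, and $m=\sum_j\varpi_jm_j$. If the prior weight of class $j$ is multiplied by $1+a$, the posterior mean becomes
\[
m_{j,a}=\frac{m+a\varpi_jm_j}{1+a\varpi_j}.
\]
The average of these points with weights $1+a\varpi_j$ is $m$. Therefore
\begin{equation}\label{eq:Q}
Q(a,y):=\min_{z\in\R^n}\sum_{j=1}^G(1+a\varpi_j)\|m_{j,a}-z\|^2=\sum_{j=1}^G\frac{a^2\varpi_j^2}{1+a\varpi_j}\|m_j-m\|^2 .
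\end{equation}
The last expression shows that $Q$ is nondecreasing in $a\ge0$.

\begin{lemma}\label{lem:code}
There are absolute constants $c,c_2,n_0>0$ with the following property. Let $n\ge n_0$, $0<a\le e^{c_2n}$ and $G=\max\{2,\lceil a\rceil\}$. There exist sets $\cC_1,\cC_2\subset\R^n$ of the same size $N\le2^{n/2+1}$, each with minimum distance at least $\sqrt n/6$, and a division of $\cC_1$ into $G$ equal classes, such that
\begin{align}
\frac{\E\,Q(a,Y_1)}{G+a}&\ge c\,\Phi_n(\log(1+a)),\label{eq:code1}\\
\E\max_{z\in\cC_2}\Prob(X_2=z\mid Y_2)&\le5\,(3/4)^{n/4}.\label{eq:code2}
\end{align}
Here $X_2$ is uniform on $\cC_2$ and $Y_2=X_2+Z_2$, with $Z_2$ standard Gaussian.
\end{lemma}

\begin{proof}
Set $\tau=1/200$, $\Delta=200(\sqrt n+\log G)/n$ and $s_\pm=1\pm\Delta$. For $c_2$ small and $n_0$ large we have $\Delta\le\frac12$ and $G\le2^{n/2}$. Let $N$ be a multiple of $G$ in $[2^{n/2},2^{n/2+1}]$.

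\paragraph{Choosing the code.}
Draw $z_1,\dots,z_N$ independently from $\mathcal N(0,I_n)$. Let $X$ be a uniformly chosen codeword, and let $Y^{(s)}=\sqrt s\,X+Z$. Write $\varphi_u$ for the density of $\mathcal N(0,uI_n)$. Define
\[
\iota_i=\log\frac{\varphi_1(Y^{(s)}-\sqrt s\,z_i)}{\varphi_{1+s}(Y^{(s)})},\qquad \Xi=\frac1N\sum_{i=1}^Ne^{\iota_i},
\]
and let $\iota$ be the value of $\iota_i$ at the transmitted index. The posterior probability of the transmitted codeword is $P_*=e^\iota/(N\Xi)$.

With the randomness of the code included, $\iota$ has mean $\frac n2\log(1+s)$ and variance $ns/(1+s)\le n$. The mean is at least $\frac n2\log2+n\Delta/5$ at $s_+$, and at most $\frac n2\log2-n\Delta/5$ at $s_-$. Since $n\Delta/5=40(\sqrt n+\log G)$, Chebyshev's inequality gives
\[
\Prob_{s_+}\big(\iota\le\log(N/\tau)\big)\le\tau,\qquad \Prob_{s_-}\big(\iota\ge\log(N\tau^2/G)\big)\le\tau .
\]
We use four properties of the random code.

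\emph{Decoding succeeds at $s_+$.} For each codeword that was not transmitted, $e^{\iota_i}$ has mean $1$. By Markov's inequality, the sum of these terms reaches $N/\tau$ with probability at most $\tau$. Maximum-likelihood decoding thus fails with probability at most $2\tau$.

\emph{The posterior is spread out at $s_-$.} Given the code, $\Xi$ is the density of $Y^{(s)}$ with respect to $\mathcal N(0,(1+s)I_n)$, evaluated at $Y^{(s)}$. So $\Prob(\Xi<\tau)\le\tau$, and therefore $\Prob_{s_-}(P_*>\tau/G)\le2\tau$.

\emph{All posterior atoms are exponentially small at $s=1/4$.} By Jensen's inequality, the expected largest posterior probability is
\[
\frac1N\,\E\!\int\max_i\varphi_1(y-z_i/2)\,\mathrm dy\le\frac1{\sqrt N}\int\big(\E\,\varphi_1(y-z_1/2)^2\big)^{1/2}\mathrm dy=\frac{(3/2)^{n/4}}{\sqrt N}\le(3/4)^{n/4}.
\]
Here we used $\E\,\varphi_1(y-z_1/2)^2=(4\pi)^{-n/2}\varphi_{3/4}(y)$ and $\int\varphi_u^{1/2}=(8\pi u)^{n/4}$.

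\emph{The codewords are separated.} The Chernoff bound gives $\Prob(\chi^2_n\le n/18)\le(e/18)^{n/2}$. So the probability that two codewords lie within distance $\sqrt n/3$ is at most $2(2e/9)^{n/2}$, which is below $1/5$ for $n\ge n_0$.

By Markov's inequality and a union bound, some code $\cC$ has minimum distance at least $\sqrt n/3$ and satisfies the first three bounds, each multiplied by $5$. Fix such a code and put $\cC_2=\frac12\cC$. This gives \eqref{eq:code2}.

\paragraph{Information about the favored class.}
Divide $\cC$ into $G$ equal classes. Let $J$ be uniform on $\{1,\dots,G\}$. Given $J=j$, draw $X$ with probability proportional to $1+a\mathbf 1\{X\text{ lies in class }j\}$. Then $X$ is still uniform on $\cC$. Let $\varpi$ be the vector of class posteriors given $Y^{(s)}$, let $\mathbf u$ be the uniform vector, and put $\lambda=a/(G+a)\le\frac12$. The posterior of $J$ is $(1-\lambda)\mathbf u+\lambda\varpi$. Hence
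\[
\mathcal I(s):=I(J;Y^{(s)})=\E\,F(\varpi),\qquad F(\varpi)=\KL\big((1-\lambda)\mathbf u+\lambda\varpi\,\big\|\,\mathbf u\big).
\]
Let $\mathbf e_1$ be the first coordinate vector and $f(b)=\KL((1-b)\mathbf u+b\,\mathbf e_1\|\mathbf u)$. The function $F$ is convex and symmetric, and $\KL\le\chi^2$. Therefore
\begin{equation}\label{eq:F}
F(\varpi)\le f(\lambda),\qquad F(\varpi)\le\lambda^2\big(G\|\varpi\|^2-1\big).
\end{equation}
Direct calculation gives $f(0)=0$ and
\[
f'(b)=\frac{G-1}G\log\frac{1+(G-1)b}{1-b},\qquad f''(b)=\frac{G-1}{(1+(G-1)b)(1-b)} .
\]
We have $f''\ge1$, and $f''(b/2)\ge f''(b)/2$ for $b\le\frac12$. Taylor's formula with integral remainder then yields
\begin{equation}\label{eq:f}
f(\lambda)\ge\lambda^2/2,\qquad f(\lambda/2)\ge f(\lambda)/8 .
\end{equation}

At $s_+$ we have $\E\max_j\varpi_j\ge1-10\tau$ for every division into classes. Move the largest coordinate of $\varpi$ to the first position and permute the others at random. The mean of the resulting vector is $(1-b)\mathbf u+b\,\mathbf e_1$ for some $b\ge\frac12$. By Jensen's inequality and \eqref{eq:f},
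\[
\mathcal I(s_+)\ge f(b\lambda)\ge f(\lambda)/8 .
\]

At $s_-$, call a codeword heavy if its posterior probability exceeds $\tau/G$, and light otherwise. Let $h$ be the posterior mass of the heavy codewords. Then $\E h=\Prob(P_*>\tau/G)\le10\tau$. Neither $h$ nor the law of $Y^{(s_-)}$ depends on the division into classes. Write $\varpi=h\varpi^{\rm heavy}+(1-h)\varpi^{\rm light}$, with both parts normalized.

Now choose the division uniformly at random. Two distinct codewords share a class with probability at most $1/G$. So for a fixed observation with $h<1$, the mean of $\|\varpi^{\rm light}\|^2$ is at most $\frac{\tau}{G(1-h)}+\frac1G$. By convexity and \eqref{eq:F}, the mean of $F(\varpi)$ is at most $hf(\lambda)+\tau\lambda^2$, and this also holds when $h=1$. By \eqref{eq:f}, some division therefore satisfies
\[
\mathcal I(s_-)\le12\tau f(\lambda)\le f(\lambda)/16 .
\]
Fix this division.

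\paragraph{From information to posterior means.}
The I-MMSE identity \cite{gsv} states that, for every square-integrable random vector $X$,
\[
\frac{\mathrm d}{\mathrm ds}I(X;Y^{(s)})=\tfrac12\E\|X-\E[X\mid Y^{(s)}]\|^2 .
\]
Apply it to $X$ and to $X$ conditioned on each value of $J$. Since $\mathcal I(s)=I(X;Y^{(s)})-I(X;Y^{(s)}\mid J)$, we get
\[
\mathcal I'(s)=\tfrac12\E\big\|\E[X\mid Y^{(s)},J]-\E[X\mid Y^{(s)}]\big\|^2 .
\]
By the mean value theorem, $\mathcal I'(s)\ge f(\lambda)/(32\Delta)$ for some $s\in[s_-,s_+]\subset[\frac12,\frac32]$. Put $\cC_1=\sqrt s\,\cC$ and $X_1=\sqrt s\,X$. Then $\Prob(J=j\mid Y_1)=(1+a\varpi_j)/(G+a)$ and $\E[X_1\mid Y_1,J=j]=m_{j,a}$. Consequently
\[
\frac{\E\,Q(a,Y_1)}{G+a}=2s\,\mathcal I'(s)\ge\frac{f(\lambda)}{32\Delta}=\frac{n\,f(\lambda)}{6400(\sqrt n+\log G)} .
\]
If $a\le2$, then $G=2$ and $f(\lambda)\ge a^2/32$, so the right side is at least $ca^2\sqrt n$. If $a>2$, then $\lambda\ge\frac25$ and $f(\lambda)\ge\frac15f'(\frac15)\ge\frac1{10}\log(1+G/4)$. The right side is then at least $c\min\{\sqrt n\log(1+a),\,n\}$. In both cases \eqref{eq:code1} follows.
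\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor k/2\rfloor\ge k/3$, and set
\[
\kappa=2c_1\min\{K,k\},\qquad a_*=e^\kappa-1,\qquad \omega=\frac1{4M},\qquad a=\frac{a_*\omega}2 .
\]
For $c_1$ small and $k_0$ large, Lemma~\ref{lem:code} applies to $n$ and $a$. Let $p$ be uniform on $\cC_1\times\cC_2\times\{0\}\subset\R^d$. It has $N^2\le2^{n+2}\le e^{k/2}$ atoms, at mutual distance at least $\sqrt n/6\ge\sqrt k/11$.

\paragraph{The weights.}
Fix a radial $C^\infty$ function $\chi:\R^d\to[0,1]$ that is supported in the unit ball and has $\chi(0)=1$. Its gradient and Hessian can be bounded by a constant independent of $d$. For a class $j$ and a set $\cS\subset\cC_2$, define
\[
w_{j,\cS}(z)=\exp\Big(\kappa\sum_{z'}\chi\big(25(z-z')/\sqrt k\big)\Big).
\]
The sum runs over the atoms $z'$ whose first block lies in class $j$ and whose second block lies in $\cS$. The closed balls of radius $\sqrt k/25$ around the atoms are disjoint. So $w_{j,\cS}$ equals $1+a_*$ on the selected atoms and $1$ on the others.

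Since $K=Lk$, we have $\|\nabla^2\log w_{j,\cS}\|\le C\kappa/k\le L$ for $c_1$ small. If $K\le1$, then $\kappa\le2c_1$, and both $\|\nabla\log w_{j,\cS}\|^2$ and $\|\nabla^2w_{j,\cS}\|$ are at most $C\kappa/k\le L/2$. Also $w_{j,\cS}\ge1$. The weights therefore satisfy the stated assumptions.

\paragraph{The averaged risk.}
Choose $j$ uniformly, and put each point of $\cC_2$ into $\cS$ independently with probability $\omega$. It suffices to bound the risk averaged over $(j,\cS)$.

Let $P$ be the law of the observation under $p$. Under $P$ the first two blocks $y_1,y_2$ are independent, and the posterior $\pi_y$ is a product measure. Put $a'=a_*\Prob(X_2\in\cS\mid Y_2=y_2)$. For the weight $w_{j,\cS}$, the first block of $D^q(y)$ is $m_{j,a'}$, and the law of the observation under $q$ has density
\[
\frac{1+a'\varpi_j}{1+a_*|\cS|/(NG)}
\]
with respect to $P$. Let $\hat m_{j,\cS}$ be the first block of $D(y)+\epsilon_tg'$ when the estimator is run on $w_{j,\cS}$. By \eqref{eq:riskD}, the averaged risk is at least
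\begin{equation}\label{eq:bayes}
\E\left[\frac{\sum_{j=1}^G(1+a'\varpi_j)\,\|m_{j,a'}-\hat m_{j,\cS}\|^2}{G+a_*|\cS|/N}\right].
\end{equation}
In this expectation $y\sim P$, the set $\cS$, and the random seed of the estimator are independent.

\paragraph{Hiding the class.}
Call $y_2$ good if $\max_z\Prob(X_2=z\mid Y_2=y_2)\le\omega/16$. By \eqref{eq:code2} and Markov's inequality, $y_2$ fails to be good with probability at most $320M(3/4)^{n/4}$. Since $M\le e^{3c_1n}$, this is at most $\frac12$ for $c_1$ small and $k_0$ large.

Fix the seed and an observation $y$ with $y_2$ good, and run the estimator on the weight $w\equiv1$. Its queries lie in the balls of at most $M$ atoms. Each of the following events has probability at least $\frac34$ over $\cS$.
\begin{enumerate}
\item None of these atoms has its second block in $\cS$. This follows from a union bound, since $M\omega=\frac14$.
\item $|\cS|\le4\omega N$, so that $a_*|\cS|/N\le8a$. This is Markov's inequality.
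\item $\Prob(X_2\in\cS\mid Y_2=y_2)\ge\omega/2$, so that $a'\ge a$. This is Chebyshev's inequality, since the left side has mean $\omega$ and variance at most $\omega^2/16$.
\end{enumerate}
All three hold with probability at least $\frac14$. On the first event, $w_{j,\cS}$ equals $1$ in a neighborhood of every query point of this run. By induction on the queries, the run on $w_{j,\cS}$ then coincides with the run on $w\equiv1$, for every $j$. So $\hat m_{j,\cS}$ does not depend on $j$. By \eqref{eq:Q} and the monotonicity of $Q$, on the three events the ratio in \eqref{eq:bayes} is at least $Q(a,y_1)/(8(G+a))$.

\paragraph{Conclusion.}
Since $y_1$ and $y_2$ are independent, \eqref{eq:code1} shows that the averaged risk is at least
\[
\frac12\cdot\frac14\cdot\frac18\cdot\frac{\E\,Q(a,Y_1)}{G+a}\ge c\,\Phi_n(\log(1+a)).
\]
Recall that $a=(e^\kappa-1)/(8M)$. Concavity of the logarithm gives $\log(1+a)\ge\kappa/(8M)$. If $M\le e^{c_1K}$, then $M\le e^{\kappa/2}$, so $a\ge(e^{\kappa/2}-1)/8$ and $\log(1+a)\ge\kappa/16$. Finally,
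\[
\Phi_n\ge\Phi_k/3,\qquad \Phi_k(\min\{K,k\})=\Phi_k(K),\qquad \Phi_k(bK)\ge b^2\,\Phi_k(K)\quad(0\le b\le1).
\]
These inequalities give both cases of the theorem.
\end{proof}

\end{document}
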